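\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Controlled-Deviation Principle\\ and Its Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems underlying Puig's constructive controlled-deviation synthesis (CCDS): the description of all feasible deviation profiles, and the stability of the projection and parametrization errors under relaxed block interpolation. One orthogonal expansion shows that the steps of a fixed CCDS path do not interact, and that its final error depends on the dictionary only through finitely many least-squares distances. One triangle inequality controls those distances and also shows that the scaffold is unchanged. No induction along the path is needed. Under the original hypotheses we obtain a two-sided stability bound with an explicit Lipschitz constant in which the feasibility margin does not appear.
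\end{abstract}

\section{Introduction}

A greedy pursuit chooses each coefficient to make the residual as small as possible. Constructive controlled-deviation synthesis (CCDS), the main contribution of Puig~\cite{Puig}, chooses it so that the new residual lies at a prescribed distance from the span of the earlier atoms. Two theorems support the method. The \emph{controlled-deviation principle} \cite[Theorem~3.6]{Puig} determines which distances can be prescribed and which coefficients attain them. The \emph{stability theorem} \cite[Theorem~3.11]{Puig} concerns a small relaxation of the interpolants that generate an orbit dictionary. It states that the span of the dictionary is preserved, that strictly feasible paths remain feasible, and that the error grows at most linearly in the perturbation.

We prove both theorems at full strength. The original proof of the principle is already short, and the saving there is modest: one expansion replaces an auxiliary lemma and a sequential construction. The main saving is in the stability theorem. Its original proof uses Weyl's inequality, followed by an induction that carries perturbation estimates for eight quantities along the path: the projector, the raw and normalized directions, the projected residual, its correlation with the new direction, the minimal deviation, the coefficient, and the residual.

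Only the minimal deviation needs to be estimated. If $d_t$ are the prescribed deviations and $m_t$ is the distance from the target to the span of the first $t$ atoms, then the final residual satisfies
\[
\|r_T\|^2=d_T^2+\sum_{t<T}(d_t^2-m_t^2).
\]
A perturbation of the atoms leaves the $d_t$ fixed, and its effect on each $m_t$ is bounded by reusing the least-squares coefficients. Subtracting two copies of the identity then finishes the proof.

Section~\ref{sec:prior} identifies the sources of the ingredients. Section~\ref{sec:theory} contains both theorems with complete proofs, and Section~\ref{sec:example} examines the constant on a planar example. Appendix~\ref{app:proofs} proves a supplementary statement about the realized vectors.

\section{Relation to prior work}
\label{sec:prior}

The closest work is \cite{Puig}, to which the framework and both theorems are due; we know of no other treatment of them. The residual identity above is also there, as Remark~3.7. Its derivation, for a trivial initial subspace, contains the expansion we use and the fact that $m_t$ is the minimal deviation. In \cite{Puig} the identity serves to interpret the size of the residual and is not used to prove either theorem. Our contribution is to base both proofs on this expansion, and the resulting explicit bound. The inclusion \eqref{eq:inclusion} below is likewise from \cite{Puig}. We prove all of these facts here.

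Prescribing distances to nested subspaces goes back to Bernstein~\cite{Bernstein}; see \cite{AksoyPeng} for the history. In Hilbert space it is classical to solve such problems by taking square roots of differences of squared distances as orthogonal coordinates. The relation of CCDS to matching pursuit (MP)~\cite{MallatZhang} and orthogonal matching pursuit (OMP)~\cite{Pati} is developed in \cite{Puig}.

Lemma~\ref{lem:ls} is a standard comparison for least-squares problems, whose finer perturbation theory can be found in \cite{Wedin,Grcar}. Eliminating linear coefficients and studying the remaining distance as a function of the matrix is the idea behind variable projection~\cite{GolubPereyra}. Perturbation bounds for the QR factorization, such as \cite{ChangPaige}, could replace part of the original induction, but we do not need them. Recovery by OMP with a perturbed matrix is studied in \cite{DingChenGu}. There the algorithm selects the atoms, whereas here, as in \cite{Puig}, their labels are held fixed.

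\section{Controlled Deviations Through Least-Squares Distances}
\label{sec:theory}

We first solve the deviation equations in an arbitrary Hilbert space, and then apply the solution to two nearby orbit dictionaries.

\paragraph{Standing notation.}
The orthogonal projector onto a closed subspace $V$ is $\Pi_V$. Matrices carry the spectral norm. The Moore--Penrose inverse of $M$ is $M^\dagger$, so that $MM^\dagger=\Pi_{\range M}$ and, for $M\ne0$, the number $1/\|M^\dagger\|$ is the smallest nonzero singular value of $M$.

\subsection{Decoupling the steps: the controlled-deviation principle}

Let $H$ be a real Hilbert space, let $V_0\subseteq H$ be a closed subspace, and let
\[
V_t=V_{t-1}\oplus\operatorname{span}\{u_t\},\qquad
u_t\perp V_{t-1},\qquad \|u_t\|=1,\qquad 1\le t\le T.
\]
For a target $y\in H$, CCDS sets $\widehat y_0=0$, $\widehat y_t=\widehat y_{t-1}+\lambda_tu_t$ and $r_t=y-\widehat y_t$. Given a deviation $d_t\ge0$, the coefficient $\lambda_t$ must solve
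\begin{equation}
\label{eq:deviation}
\dist(r_{t-1}-\lambda_tu_t,V_{t-1})=d_t.
\end{equation}
The principle is stated in \cite{Puig} in terms of
\[
a_t:=(I-\Pi_{V_{t-1}})r_{t-1},\qquad
\alpha_t:=\langle a_t,u_t\rangle,\qquad
d_{t,\min}:=\sqrt{\|a_t\|^2-\alpha_t^2}.
\]
We also write $m_t:=\dist(y,V_t)$.

\begin{theorem}[Controlled-deviation principle]
\label{thm:principle}
Whatever the earlier coefficients are, $\alpha_t=\langle y,u_t\rangle$ and $d_{t,\min}=m_t$. Equation~\eqref{eq:deviation} is solvable exactly when $d_t\ge d_{t,\min}$, and its solutions are then
\begin{equation}
\label{eq:roots}
\lambda_t=\alpha_t\pm\sqrt{d_t^2-d_{t,\min}^2}.
\end{equation}
Every profile with $d_t\ge m_t$ for all $t$ is realized by these coefficients, with any choice of signs. If $V_0=\{0\}$, each such realization satisfies
\begin{equation}
\label{eq:energy}
\|r_T\|^2=d_T^2+\sum_{t<T}(d_t^2-m_t^2)\ \ge\ d_T^2.
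\end{equation}
\end{theorem}

\begin{proof}
For arbitrary coefficients, $r_t$ is the orthogonal sum
\begin{equation}
\label{eq:expansion}
r_t=\Pi_{V_0}y+\sum_{s=1}^t\bigl(\langle y,u_s\rangle-\lambda_s\bigr)u_s+(I-\Pi_{V_t})y.
\end{equation}
Its component orthogonal to $V_{t-1}$ is $(\langle y,u_t\rangle-\lambda_t)u_t+(I-\Pi_{V_t})y$. At $\lambda_t=0$ this component is $a_t$, so $\alpha_t=\langle y,u_t\rangle$ and $d_{t,\min}=m_t$. For general $\lambda_t$, taking its squared norm turns \eqref{eq:deviation} into
\[
(\lambda_t-\langle y,u_t\rangle)^2=d_t^2-m_t^2.
\]
No other coefficient occurs in this equation, which gives the solvability criterion and \eqref{eq:roots} for all $t$ at once. The squared norm of \eqref{eq:expansion} at $t=T$ gives \eqref{eq:energy}.
\end{proof}

\paragraph{Paths in a dictionary.}
A \emph{CCDS path} consists of an ordered list of linearly independent atoms, together with deviations and signs. It is run with $V_0=\{0\}$ and with $u_t$ the Gram--Schmidt vectors of the list, so $V_t$ is the span of the first $t$ atoms. Normalizing the atoms has no effect. If $d_t=m_t$ throughout, \eqref{eq:roots} gives $\widehat y_t=\Pi_{V_t}y$, the OMP iterate on the same atoms. An MP step is the case $T=1$, $d_1=m_1$, applied to the current residual.

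\subsection{Relaxed interpolation and the stability theorem}

\paragraph{The orbit dictionary.}
Let $\{(x_\ell,y_\ell)\}_{\ell=1}^n\subset\mathbb R^d\times\mathbb R^C$ be the training set, with a subset of anchors divided into blocks $\{(x_{k,j},y_{k,j})\}_{j=1}^{s_k}$, $1\le k\le K$. Let $W$ be a wrapped weighted shift, $We_j=w_je_{(j-1)\bmod d}$ with $w_j\neq0$. Depths $0\le L_{k,j}<d$ are given such that each matrix $Z_k:=[W^{L_{k,j}}x_{k,j}]_j$ has full column rank. With $Y_k:=[y_{k,j}]_j$, the exact and relaxed interpolants are
\[
J_k:=Y_kZ_k^\dagger,\qquad J_k':=Y_kR_k'.
\]
In \cite{Puig}, $R_k'$ is a regularized pseudoinverse of $Z_k$. Here it may be any $s_k\times d$ matrix.

Let $G$ and $G'$ be the matrices whose columns are the atoms $J_kW^ix_{k,j}$ and $J_k'W^ix_{k,j}$, labeled by $(k,j,i)$ with $0\le i<d$. Their ranges $U$ and $U'$ are the \emph{scaffolds}, and $\gamma>0$ denotes the smallest nonzero singular value of $G$. Since $J_kZ_k=Y_k$, every column of $Y_k$ is a column of $G$. Every column of $G'$ is a combination of these, so
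\begin{equation}
\label{eq:inclusion}
U'\subseteq U.
\end{equation}

\paragraph{Reference paths and their transport.}
For each projected target $b_\ell:=\Pi_Uy_\ell$, fix a path of length $T_\ell$ with deviations $d_{\ell,t}$. Let $A_\ell$ be the matrix of its selected columns of $G$, and let $m_{\ell,t}$ be the distance from $b_\ell$ to the span of the first $t$ of them. The hypotheses of \cite{Puig} are that the unnormalized Gram--Schmidt directions stay away from zero and that the feasibility margin is positive. There are finitely many steps in all, so these hypotheses say that each $A_\ell$ has full column rank and that $d_{\ell,t}>m_{\ell,t}$. We may therefore choose $B,\sigma,\mu>0$ such that
\begin{equation}
\label{eq:hyp}
\|b_\ell\|\le B,\qquad \|A_\ell c\|\ge\sigma\|c\|,\qquad d_{\ell,t}-m_{\ell,t}\ge\mu
\qquad\text{for all }\ell,c,t.
\end{equation}
The \emph{transported} path uses the columns of $G'$ with the same labels, and keeps the deviations and signs. The projection and parametrization errors are
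\[
\varepsilon_{\rm proj}:=\frac1n\sum_{\ell=1}^n\|y_\ell-\Pi_Uy_\ell\|,\qquad
\varepsilon_{\rm param}:=\frac1n\sum_{\ell=1}^n\|r_{\ell,T_\ell}\|,
\]
where $r_{\ell,T_\ell}$ is the final residual for $b_\ell$. Primes denote the corresponding quantities for $G'$ and the transported paths.

\begin{lemma}[Comparison of least-squares distances]
\label{lem:ls}
For matrices $M,M'$ of the same size and any vector $b$,
\[
\dist(b,\range M')\le\dist(b,\range M)+\|M'-M\|\,\|M^\dagger\|\,\|b\|.
\]
\end{lemma}

\begin{proof}
Take $c=M^\dagger b$ in $\|b-M'c\|\le\|b-Mc\|+\|M'-M\|\,\|c\|$.
\end{proof}

\begin{theorem}[Stability with explicit constants]
\label{thm:stability}
With $B,\sigma,\mu$ as in \eqref{eq:hyp}, put
\[
\Lambda:=\frac{2B}{\sigma},\qquad
\delta_0:=\min\Bigl\{\gamma,\frac\sigma2,\frac\mu\Lambda\Bigr\},\qquad
C_{\rm CCDS}:=\frac\Lambda n\sum_{\ell=1}^n\ \sum_{1\le t<T_\ell}\frac{d_{\ell,t}}{d_{\ell,T_\ell}}.
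\]
If $\eta:=\|G'-G\|<\delta_0$, then $U'=U$, every transported path has independent atoms and is strictly feasible, and
\[
\varepsilon_{\rm proj}'=\varepsilon_{\rm proj},\qquad
|\varepsilon_{\rm param}'-\varepsilon_{\rm param}|\le C_{\rm CCDS}\,\eta.
\]
\end{theorem}

\begin{proof}
If $v\in U$ is orthogonal to $U'$, Lemma~\ref{lem:ls} applied to $G,G'$ gives $\|v\|\le(\eta/\gamma)\|v\|$, so $v=0$. By \eqref{eq:inclusion}, $U'=U$. Hence the projection error and the targets $b_\ell$ are unchanged.

An empty path has residual $b_\ell$ in both dictionaries. Fix a nonempty path and drop the index $\ell$. Let $M,M'$ consist of its first $t$ atoms in $G,G'$. Then $\|M'-M\|\le\eta<\sigma/2$ and $\|Mc\|\ge\sigma\|c\|$, so $\|M'c\|\ge\sigma\|c\|/2$. Thus the transported atoms are independent, and both pseudoinverses have norm at most $2/\sigma$. Lemma~\ref{lem:ls}, used in both directions, gives
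\begin{equation}
\label{eq:distances}
|m_t'-m_t|\le\Lambda\eta<\mu.
\end{equation}
In particular $m_t'<d_t$, which is strict feasibility.

Both paths therefore satisfy \eqref{eq:energy} with the same $d_t$. Subtracting, and using $m_t+m_t'\le2d_t$ and $\|r_T\|+\|r_T'\|\ge2d_T>0$, we obtain
\begin{equation}
\label{eq:onepath}
\bigl|\|r_T'\|-\|r_T\|\bigr|
=\frac{\bigl|\sum_{t<T}(m_t-m_t')(m_t+m_t')\bigr|}{\|r_T\|+\|r_T'\|}
\le\Lambda\eta\sum_{t<T}\frac{d_t}{d_T}.
\end{equation}
Averaging over the training set completes the proof.
\end{proof}

The margin $\mu$ enters the radius $\delta_0$ but not the formula for $C_{\rm CCDS}$. The signs play no role, so the bound also holds if the transported paths use different root branches.

\begin{remark}[Unprojected targets]
One may also run CCDS on $y_\ell$ and measure the output against $b_\ell$. By \eqref{eq:roots}, a run on $y_\ell$ with deviations $d_t$ has the same coefficients as a run on $b_\ell$ with deviations $(d_t^2-\|y_\ell-b_\ell\|^2)^{1/2}$. This conversion preserves strict feasibility and is the same for both dictionaries, so the theorem covers that convention too.
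\end{remark}

\paragraph{The realized vectors.}
The proof in \cite{Puig} also shows that the realized vectors move in a Lipschitz manner. Theorem~\ref{thm:stability} does not need this fact, but it can be read from the explicit coefficients of Theorem~\ref{thm:principle}. The verification is in Appendix~\ref{app:proofs}.

\begin{corollary}[Dependence of the realization on the atoms]
\label{cor:vectors}
Fix $0<\delta<\delta_0$. There is a constant $C_\delta$ such that the transported paths, with unchanged signs, satisfy
$\|\widehat y_{\ell,t}'-\widehat y_{\ell,t}\|\le C_\delta\|G'-G\|$
for all $\ell,t$ whenever $\|G'-G\|\le\delta$.
\end{corollary}

\section{A planar example}
\label{sec:example}

A single two-step path shows why it pays to compare the norms of the residuals directly. Take $b=(1,0)$ and, for $0<\theta<\pi/2$, the orthonormal atoms
\[
u_1=(\cos\theta,\sin\theta),\qquad u_2=(-\sin\theta,\cos\theta).
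\]
The matrix $[u_1\ u_2]$ moves at unit speed in $\theta$. Here $B=\sigma=1$, $m_1=\sin\theta$ and $m_2=0$. Fix $d_1>\sin\theta$ and $d_2>0$, and choose both minus signs. By \eqref{eq:expansion},
\[
r_2=hu_1+d_2u_2,\qquad h:=\sqrt{d_1^2-\sin^2\theta}.
\]
With dots denoting derivatives in $\theta$, we have $\dot h=-\sin\theta\cos\theta/h$ and $\dot r_2=(\dot h-d_2)u_1+hu_2$. Hence
\[
\|\dot r_2\|\ge\frac{\sin\theta\cos\theta}{h},\qquad
\Bigl|\frac{d}{d\theta}\|r_2\|\Bigr|=\frac{\sin\theta\cos\theta}{\sqrt{h^2+d_2^2}}.
\]

Let $d_1$ decrease to $\sin\theta$. The first quantity diverges. Thus, for general perturbations of the atoms, an argument that bounds the change in error by $\|r_T'-r_T\|$ must give a constant that blows up as the margin closes. This applies both to the original induction and to an appeal to smoothness of the realization.

The second quantity stays bounded and is asymptotic to $(d_1/d_2)\cos\theta$, while the constant in \eqref{eq:onepath} is $2d_1/d_2$. Taking $\theta$ small shows that the right side of \eqref{eq:onepath} cannot be reduced uniformly by a factor larger than two.

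\appendix

\section{Supplementary proof}
\label{app:proofs}

\paragraph{Proof of Corollary~\ref{cor:vectors} (dependence of the realization on the atoms).}
Fix a nonempty path, with target $b$ and atom matrix $A$. The argument for \eqref{eq:distances} applies to every matrix $A'$ in the open ball $\|A'-A\|<\delta_0$. On this ball the columns of $A'$ are therefore independent, and $m_s'<d_s$ for all $s$. The Gram--Schmidt vectors $u_s'$ are smooth functions of $A'$ there, since they are formed by sums, products and division by norms of nonzero vectors. If $\epsilon_s\in\{-1,1\}$ are the fixed signs, Theorem~\ref{thm:principle} gives
\[
\widehat y_t'=\sum_{s\le t}\Biggl(\langle b,u_s'\rangle
+\epsilon_s\sqrt{d_s^2-\|b\|^2+\sum_{j\le s}\langle b,u_j'\rangle^2}\,\Biggr)u_s'.
\]
Each radicand equals $d_s^2-(m_s')^2>0$, so $\widehat y_t'$ is smooth on the open ball. By the mean value inequality it is Lipschitz on the compact convex ball $\|A'-A\|\le\delta$. For a transported path, $\|A'-A\|\le\|G'-G\|$. The largest of the finitely many Lipschitz constants serves as $C_\delta$.
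\hfill$\square$

\end{document}
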